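# FedSEB: An Order-Optimal Error Floor for System-Heterogeneous Federated Learning with Nonsmooth Losses via Soft-Threshold Submodel Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodel extraction lets clients with little memory join federated training, but its convergence bounds, including that of FedLAGC, hold only up to an error floor. These bounds treat pruning as a small perturbation of the gradient, which fails for nonsmooth losses. We determine the smallest possible floor, up to a universal constant, when client gradients vary by at most $\omega(s)$ over distance $s$, with $\omega$ concave and nondecreasing. We allow $\omega(0)>0$, so both smooth losses and all Lipschitz losses are covered.

Suppose that training starts at zero with optimality gap at most $\Delta$, and that each client $n\le N$ holds a fraction $r_n$ of the $d$ weights, pruning either none or at least $\ln d$ of them. For Goldstein stationarity at a radius $\delta>0$ with $\delta\omega(\delta)\le\Delta$, the floor is of order

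$$\inf_{R>0}\Big\{\frac{\Delta}{R}+\frac1N\sum_{n:\,R\sqrt{1-r_n}>\delta}\omega\big(R\sqrt{1-r_n}\big)\Big\}.$$

The lower bound applies to every algorithm. The upper bound is attained by a new method, FedSEB, at a dimension-free rate and with no assumption on data heterogeneity.

## Introduction

Federated learning (FL) trains one model on data that stay with many clients (McMahan et al. 2017). The clients often differ in hardware, and some cannot hold the whole model. This is known as *system heterogeneity*. Submodel extraction handles it by giving each client a masked model that fits its budget (Diao, Ding, and Tarokh 2021; Alam et al. 2022; Wu et al. 2024).

FedLAGC (Q. Hu et al. 2026) selects masks by weight magnitude and layer importance. Its main theorem concerns the last three quarters of $T$ rounds. It bounds the mean squared gradient on the updated coordinates by $\mathcal O(1/\sqrt T)$ plus a multiple of the time average of

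$$\sum_i N_i(1-\mathit{level}_i)\,\delta_i^2\,\|\theta^t\|^2. \tag{1}$$

Here $N_i$ clients have budget $\mathit{level}_i$, and $\delta_i$ is a constant attached to that level.

This leaves two questions. The first is what floor is unavoidable, since (1) depends on iterates that the theorem does not control. The second is what happens for nonsmooth losses, such as those of the ReLU networks on which these methods are run. There an arbitrarily small pruning error can change the gradient by a constant, so a perturbation argument gives nothing even when the budgets are close to one.

In this work we answer both questions for a class that contains smooth and Lipschitz losses. Our method, FedSEB, combines **S**oft-threshold **E**xtraction with **B**ounded server steps. It obeys the same sparsity budgets as FedLAGC, but it is a different algorithm.

The contributions are the following. The upper bounds assume unbiased gradient noise of bounded variance, and that any client that prunes removes at least $\ln d$ weights.

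- **Convergence without smoothness.** For any concave gradient modulus $\omega$ and any radius $\delta>0$ with $\delta\omega(\delta)\le\Delta$, we bound the Goldstein stationarity of the full model on all coordinates. The bound involves neither the trajectory nor the dissimilarity of the clients (Theorem 1).
- **A matching lower bound.** From the zero initialization, no algorithm improves on this floor by more than a universal constant, for any profile of budgets (Theorem 2).
- **Explicit floors.** From the same initialization, the floor for $G$-Lipschitz losses at a common budget $r$ is $\Theta(\min\{G,\Delta\sqrt{1-r}/\delta\})$ when $\delta\le\Delta/(2G)$. For $L$-smooth losses, the floor for the squared gradient is $\Theta\big(\frac{L\Delta}{N}\sum_n\sqrt{1-r_n}\big)$ (Corollaries 1 and 2).

## Related Work

### Submodel Extraction for System-Heterogeneous Federated Learning

Zhou et al. (2023) and Wu et al. (2024) prove convergence to a neighborhood whose size depends on the norms of the iterates. The latter result is the closest predecessor of the FedLAGC theorem. It assumes smoothness, bounded client dissimilarity, and a bound on the gradient error caused by masking. Recent analyses of curvature-based and Fisher-based selection also retain a pruning error term (G. Hu et al. 2026; Afzal, Deng, and Zhang 2026).

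Shulgin and Richtárik (2024) exhibit a residual error for independent subnetwork training on quadratics. Demidovich et al. (2023) and Deng, Qiao, and Mahdavi (2025) view training with random masks as optimization of an averaged masked objective. We use this viewpoint too. Deng, Qiao, and Mahdavi return to the original objective through smoothness, and that is the step we replace. We know of no earlier matching upper and lower bounds on the floor of submodel training for nonsmooth nonconvex losses.

### Nonsmooth Nonconvex Optimization

Our stationarity measure is due to Goldstein (1977), and its finite-time analysis began with Zhang et al. (2020). Cutkosky, Mehta, and Orabona (2023) obtained the rate $\mathcal O(\delta^{-1}\varepsilon^{-3})$ by a reduction to online learning. Our server update is their reduction, with adaptive step sizes as in Streeter and McMahan (2010). Decentralized methods for this problem evaluate full models at every node (Sahinoglu and Shahrampour 2024; Wan et al. 2026).

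Hegazy et al. (2024) observe that model compression can implement randomized smoothing (Duchi, Bartlett, and Wainwright 2012), but their compressed models are dense. Soft thresholding is classical (Donoho and Johnstone 1994), and Kusupati et al. (2020) train sparse networks through it. Our lower bound uses the standard device of two indistinguishable instances (Nemirovski and Yudin 1983).

## Proposed FedSEB

### Overview

The objective is $F=\frac1N\sum_{n=1}^NF^n$ on $\mathbb R^d$, with $d\ge2$. Client $n$ can hold $d_n=r_nd\ge1$ weights. Write

$$\rho_n=\sqrt{1-r_n}.$$

In one *visit*, a client receives a mask with at most $d_n$ ones and a model supported on that mask. It returns the masked average of $E$ stochastic gradients at that model. At most $S\le N$ clients are visited per round, and clients keep no state.

FedSEB takes an initial model $\theta^0$, a radius $\delta>0$, a number of stages $K\ge1$, and a stage length $J\ge100$. Set

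$$R=32\big(\|\theta^0\|+K\delta\big).$$

Client $n$ is *inner* if $\rho_nR\le\delta$, and *outer* otherwise. The inner clients all evaluate one sparse model, and their pruning is absorbed into the stationarity radius. The outer clients receive further pruned copies of that model.

### Soft-Threshold Submodel Extraction

Let $z$ be the largest value of $d-d_n$ over inner clients, with $z=0$ if there are none. Let $\tau=R/\sqrt{32d}$. For a set $A$ of coordinates, define

$$\Psi_A(y)_j=\begin{cases}\operatorname{sign}(y_j)\,(|y_j|-\tau)_+,& j\in A,\\ y_j,& j\notin A.\end{cases}$$

A *sweep* at a point $w$ produces a vector $v$ as follows.

1. Draw $\xi$ uniformly from the ball of radius $\delta/4$. Independently, draw a uniform set $A$ of $2z$ coordinates. Put $x=\Psi_A(w+\xi)$. Let $M_j=0$ if $j\in A$ and $|w_j+\xi_j|\le\tau$, and $M_j=1$ otherwise.
2. If $M$ has fewer than $z$ zeros, cancel the sweep and return $v=0$.
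3. Visit each inner client with mask $M$ and model $x$. Call its reply $y^n$.
4. For each outer client, let $x^n$ keep the $d_n'=\max\{\lfloor d_n/2\rfloor,\,2d_n-d\}$ entries of $x$ of largest magnitude and be zero elsewhere. Split the other coordinates into as few blocks of size at most $d_n-d_n'$ as possible. Visit the client once per block, always at $x^n$, with a mask covering the kept entries and that block. Assemble $y^n\in\mathbb R^d$, reading each coordinate from the first visit that covers it.
5. Return $v=M\odot\frac1N\sum_ny^n$.

A hard magnitude mask makes the submodel jump when two weights exchange rank. The map $\Psi_A$ is continuous, and its Jacobian is the mask $M$ almost everywhere. Masked gradients at $x$ are therefore exact stochastic gradients of one fixed potential, even though the mask changes with the weights.

### Bounded Server Steps

Put $D=\delta/(4J)$. Stage $k$ starts from the current model $c_k$, with $c_1=\theta^0$, and from the increment $h_1=0$. For $i=1,\dots,J$, the server draws $s_i$ uniformly from $[0,1]$ and obtains $v_i$ from a sweep at $w_i=\theta+s_ih_i$. It then updates

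$$\theta\leftarrow\theta+h_i,\qquad h_{i+1}=\Pi_D(h_i-\eta_iv_i),\qquad \eta_i=\frac{\sqrt2\,D}{\big(\sum_{j\le i}\|v_j\|^2\big)^{1/2}}.$$

Here $\Pi_D$ projects onto the ball of radius $D$, and $h_{i+1}=h_i$ if the denominator vanishes. Let $\bar v_k$ be the average of the vectors $v_i$ in stage $k$. The output is $\hat\theta=c_{\hat k}$, where $\hat k$ is uniform among the $\lceil K/2\rceil$ stages with the smallest $\|\bar v_k\|$.

A sweep visits each client at most $m=\lceil2/\min_nr_n\rceil$ times. If the server chooses the participants, a sweep takes at most

$$P=m\lceil N/S\rceil$$

rounds. If $S$ participants are sampled uniformly in each round, it takes at most $(2N/S)(m+\ln N)$ rounds in expectation (see Appendix).

## Convergence Analysis

This section gives the assumptions and results. All proofs are in the Appendix.

**Assumption 1 (losses).** We have $F(\theta^0)-\inf F\le\Delta$, with $\Delta>0$. Each $F^n$ is locally Lipschitz and comes with a Borel vector field, written $\nabla F^n$. For every coordinate set $I$ and almost every $x\in\mathbb R^I$, the entries of $\nabla F^n(x)$ in $I$ form the gradient at $x$ of the restriction of $F^n$ to $\mathbb R^I$. We write $\nabla F=\frac1N\sum_n\nabla F^n$.

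**Assumption 2 (modulus).** For a concave nondecreasing $\omega:[0,\infty)\to[0,\infty)$,

$$\|\nabla F^n(x)-\nabla F^n(y)\|\le\omega(\|x-y\|)\quad\text{for all }n,x,y.$$

**Assumption 3 (noise).** A stochastic gradient of client $n$ at $x$ is a fresh random vector whose law depends only on $n$ and $x$. It has mean $\nabla F^n(x)$ and total variance at most $\sigma^2$. The client computes its masked entries. Put $\sigma_0=\sigma/\sqrt{NE}$.

**Assumption 4 (budgets).** For each $n$, either $d_n=d$ or $d-d_n\ge\ln d$.

An $L$-smooth loss has such a field, with $\omega(s)=Ls$. Every $G$-Lipschitz loss has one with $\omega\equiv2G$: at a point with support $I$, take the gradient of the restriction to $\mathbb R^I$, extended by zeros, and take zero where that gradient does not exist. Backpropagation through ReLU networks also yields a field as in Assumption 1 (Bolte and Pauwels 2021).

With $\partial F$ the Clarke subdifferential, define

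$$\partial_\delta F(\theta)=\operatorname{conv}\bigcup_{\|x-\theta\|\le\delta}\partial F(x),\qquad \|\nabla F(\theta)\|_\delta=\operatorname{dist}\big(0,\partial_\delta F(\theta)\big).$$

For $L$-smooth $F$ we have $\|\nabla F(\theta)\|_\delta\le\|\nabla F(\theta)\|\le\|\nabla F(\theta)\|_\delta+L\delta$. Finally, set

$$B_\delta(R)=\frac1N\sum_{n:\,\rho_nR>\delta}\omega(\rho_nR),\qquad \mathcal E_\delta=\inf_{R>0}\Big\{\frac\Delta R+B_\delta(R)\Big\}.$$

Below, $C$ and the constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ are universal.

**Theorem 1.** *Let Assumptions 1–4 hold, and let $\delta>0$ satisfy $\delta\omega(\delta)\le\Delta$. For all $K\ge1$ and $J\ge100$, FedSEB respects every client budget, uses $KJ$ sweeps, and satisfies*

$$\Big(\mathbb E\|\nabla F(\hat\theta)\|_\delta^2\Big)^{1/2}\le C\left(\frac{\Delta}{K\delta}+B_\delta\big(32\|\theta^0\|+32K\delta\big)+\frac{\omega(\delta)+\sigma_0}{\sqrt J}\right).$$

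A *submodel algorithm* is any randomized procedure that accesses each $F^n$ only through values and gradients at points with at most $d_n$ nonzero entries. It may see unmasked gradients, use any number of rounds and local steps, and output a dense model. FedLAGC and FedSEB are both submodel algorithms.

**Theorem 2.** *Let $\theta^0=0$. Fix any $\Delta>0$, $\delta\ge0$, modulus $\omega$ as in Assumption 2, and budgets $d_1,\dots,d_N$. For every submodel algorithm, there are continuously differentiable losses satisfying Assumptions 1–3 with $\sigma=0$ on which*

$$\mathbb E\|\nabla F(\hat\theta)\|_\delta\ge\mathcal E_\delta/264.$$

*If $\omega\equiv2G$, these losses are $G$-Lipschitz.*

**Corollary 1 (the optimal floor).** *Under the hypotheses of Theorem 1, let $\theta^0=0$. For every $\varepsilon>0$ with $\varepsilon\ge\mathcal E_\delta$, a point with $\mathbb E\|\nabla F(\hat\theta)\|_\delta^2\le C\varepsilon^2$ is found within*

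$$\mathcal O\left(\frac{\Delta}{\delta\varepsilon}\Big(1+\frac{\omega(\delta)^2+\sigma^2/(NE)}{\varepsilon^2}\Big)\right)$$

*sweeps. The minimax floor is therefore $\Theta(\mathcal E_\delta)$. For $G$-Lipschitz losses and $\delta\le\Delta/(2G)$, it is*

$$\Theta\left(\inf_{\rho>0}\Big\{\frac{\Delta\rho}{\delta}+G\,\frac{\#\{n:\rho_n>\rho\}}{N}\Big\}\right).$$

Treating pruning as a gradient perturbation would charge order $G/N$ for every client that prunes at all. Corollary 1 charges this only to clients beyond a threshold. In particular, the floor tends to zero as the budgets tend to one, even if no client holds the full model.

**Corollary 2 (smooth losses).** *Let each $F^n$ be $L$-smooth, let Assumptions 1, 3 and 4 hold, and put $\bar\rho=\frac1N\sum_n\sqrt{1-r_n}$. From any $\theta^0$, within $T$ rounds with participants chosen by the server, one obtains*

$$\mathbb E\|\nabla F(\hat\theta)\|^2\le C\left(L\Delta\bar\rho+L^2\bar\rho^2\|\theta^0\|^2+\frac{L\Delta P}{T}+\sigma\sqrt{\frac{L\Delta P}{NET}}\right).$$

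*For $\theta^0=0$, no submodel algorithm can reduce the term $L\Delta\bar\rho$ by more than a universal factor.*

### Comparison with the FedLAGC Bound

The assumptions of the FedLAGC theorem are in an appendix that was not available to us, so we compare with its displayed conclusion. Corollary 2 controls every coordinate, replaces $\|\theta^t\|$ by quantities fixed before training, and has rate $\mathcal O(1/T)$ without noise. Theorem 1 extends the guarantee to nonsmooth losses.

On a favorable run, (1) may be smaller than a worst-case floor. Theorem 1 can exploit such cases as well. If $\|x-x^n\|\le e_n$ holds in every sweep for fixed numbers $e_n$, the same proof replaces the term $B_\delta$ by $\frac1N\sum_{n\text{ outer}}\omega(e_n)$. The kept entries in step 4 may then be chosen by any rule, including a layer-adaptive one.

## Conclusion

Under Assumptions 1–4, from the zero initialization and for $\delta>0$ with $\delta\omega(\delta)\le\Delta$, the error floor of submodel training is $\Theta(\mathcal E_\delta)$. Soft-threshold extraction attains it without smoothness or bounded data heterogeneity.

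We do not claim that the number of rounds is optimal in $N$, $S$ or the budgets. Clients use their local computation for minibatches rather than local steps, and we report no experiments. When a constant fraction of clients have small budgets, the smooth floor is of order $L\Delta$, which the initial model already achieves. Theorem 2 shows that any better guarantee in that regime must use more structure of the losses.

## Appendix

### Preliminaries

We use two facts about a locally Lipschitz function $F$ (Clarke 1983, Theorems 2.3.7 and 2.5.1).

- **(F1)** For all $x,x'$, there is a Clarke subgradient $g$ at some point of the segment $[x,x']$ with $F(x')-F(x)=\langle g,x'-x\rangle$.
- **(F2)** If the gradient of $F$ lies in a closed convex set almost everywhere on an open set, then $\partial F$ lies in that convex set at every point of the open set.

For the upper bound, abbreviate

$$W=\omega(2\delta)\le2\omega(\delta),\qquad B=B_\delta(R),\qquad \mu=\frac1{16K},\qquad p=\frac{2z}{d}.$$

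By the definition of inner clients, $z/d\le\delta^2/R^2\le\mu^2/4$. Hence $p\le\mu^2/2$, and in particular $2z\le d$.

Fix a point $c$. Let $g^*$ be the element of least norm in the compact convex set $\partial_\delta F(c)$, and put $a=\|g^*\|$. Let $u=g^*/a$, with $u=0$ if $a=0$. Then

$$\langle g,u\rangle\ge a\ \text{ for all }g\in\partial_\delta F(c),\qquad \delta a\le F(c)-\inf F. \tag{2}$$

The first claim is the optimality condition for $g^*$. The second follows from the first and (F1) on $[c,c-\delta u]$. We also have

$$\|g-g^*\|\le W\quad\text{whenever }\|x-c\|<\delta\text{ and }g\in\{\nabla F(x)\}\cup\partial F(x). \tag{3}$$

Indeed, the open ball of radius $2\delta$ about $x$ contains the closed ball of radius $\delta$ about $c$. Assumption 2 and (F2) therefore place $\partial_\delta F(c)$ within distance $W$ of $\nabla F(x)$. This proves (3) for $g=\nabla F(x)$. Applying (F2) again, on the open ball of radius $\delta$ about $c$, gives the rest.

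Each stage moves the model along a path of length at most $JD=\delta/4$. So every sweep point $w$ in a stage starting at $c$ satisfies

$$\|w-c\|\le\delta/4,\qquad \|w\|+\delta/4\le R/32. \tag{4}$$

### Properties of a Sweep

**Lemma 1.** *Under (4), every visit respects the client's budget, and each client is visited at most $m$ times. Moreover, $\|x-w\|\le\delta/2$, every outer client has $\|x-x^n\|\le\rho_nR$, and the sweep is cancelled with probability at most $p$.*

*Proof.* If the sweep is not cancelled, $M$ has at most $d-z\le d_n$ ones for each inner client. Outer masks have at most $d_n$ ones by construction. For either value of $d_n'$ we have $(d-d_n')/(d_n-d_n')\le2d/d_n$, which bounds the number of visits.

The map $\Psi_A$ changes at most $2z$ coordinates, each by at most $\tau$. It thus moves a point by at most $\tau\sqrt{2z}=\frac R4\sqrt{z/d}\le\delta/4$. Together with $\|\xi\|\le\delta/4$, this gives $\|x-w\|\le\delta/2$.

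We have $\|x\|\le\|w+\xi\|\le R/32$. An outer client loses the $d-d_n'\le2(d-d_n)$ smallest entries of $x$. Hence $\|x-x^n\|^2\le2\rho_n^2\|x\|^2\le\rho_n^2R^2$.

Cancellation is impossible if $z=0$. Otherwise $z\ge\ln d$. At most $\|w+\xi\|^2/\tau^2\le d/32$ coordinates of $w+\xi$ exceed $\tau$ in magnitude, and cancellation requires $A$ to contain at least $z$ of them. Its probability is at most $\binom{2z}{z}32^{-z}\le8^{-z}\le1/d\le p$. ∎

**Lemma 2.** *The potential $\Phi(w)=\mathbb E\,F(\Psi_A(w+\xi))$ is continuously differentiable, with*

$$\nabla\Phi(w)=\mathbb E\,[M\odot\nabla F(x)],\qquad \Phi(\theta^0)-\inf\Phi\le3\Delta.$$

*The expectations are over all $A$ and $\xi$, including those that lead to cancellation.*

*Proof.* Fix $A$. The hyperplanes $y_j=\pm\tau$, $j\in A$, cut $\mathbb R^d$ into finitely many open cells. On each cell, $\Psi_A$ is a translation followed by projection onto the coordinate subspace selected by the mask. Null sets of that subspace pull back to null sets. By Assumption 1, the gradient of $F\circ\Psi_A$ is therefore $M\odot\nabla F(\Psi_A(y))$ for almost every $y$.

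The average of a locally Lipschitz function over a moving ball is continuously differentiable, and its gradient is the average gradient. Averaging over $A$ as well proves the formula.

Clearly $\Phi\ge\inf F$. Take $c=w=\theta^0$. Lemma 1, (F1) and (3) give $\Phi(\theta^0)\le F(\theta^0)+\frac\delta2(a+W)$. Finally, $\delta a\le\Delta$ by (2), and $\delta W\le2\delta\omega(\delta)\le2\Delta$. ∎

Part (c) of the next lemma replaces smoothness. A direction along which all nearby subgradients of $F$ are large has little mass on the random set $A$, so the masked gradient still detects it.

**Lemma 3.** *Under (4), the output $v$ of a sweep at $w$ satisfies:*

- *(a) $\|\mathbb Ev-\nabla\Phi(w)\|\le B+p(a+W)$;*
- *(b) $(\mathbb E\|v-g^*\|^2)^{1/2}\le\mu a+U$, where $U=W+B+\sigma_0$;*
- *(c) $\langle\mathbb Ev,u\rangle\ge a-B-\mu(a+W)$.*

*Proof.* Let $\tilde M=0$ if the sweep is cancelled, and $\tilde M=M$ otherwise. We can write

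$$v=\tilde M\odot\big(\nabla F(x)+b\big)+\zeta,\qquad b=\frac1N\sum_{n\text{ outer}}\big(\nabla F^n(x^n)-\nabla F^n(x)\big).$$

Lemma 1 and Assumption 2 give $\|b\|\le B$.

Given $A$ and $\xi$, the noise $\zeta$ has mean zero and second moment at most $\sigma_0^2$. To see this, note that all visits to a client take place at one point. The coordinate variances of $y^n$ therefore sum to at most $\sigma^2/E$, and different clients are independent.

Since $\|x-c\|\le3\delta/4$, (3) applies at $x$.

(a) By Lemma 2,

$$\mathbb Ev-\nabla\Phi(w)=\mathbb E[\tilde M\odot b]-\mathbb E[(M-\tilde M)\odot\nabla F(x)].$$

The second integrand vanishes unless the sweep is cancelled, and its norm is at most $a+W$.

(b) Each coordinate of $\tilde M$ is zero with probability at most $2p\le\mu^2$. Hence $\mathbb E\|(1-\tilde M)\odot g^*\|^2\le\mu^2a^2$. Now apply Minkowski's inequality to

$$v-g^*=-(1-\tilde M)\odot g^*+\tilde M\odot\big(\nabla F(x)-g^*+b\big)+\zeta.$$

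(c) For $0<s<\delta/4$, put $x'=\Psi_A(w+\xi+su)$. Soft thresholding is nondecreasing and 1-Lipschitz. Thus $x'-x=su-e$, where $e$ is supported on $A$ and $|e_j|\le s|u_j|$. Also $\|x'-x\|\le s$, so the segment $[x,x']$ lies in the open ball of radius $\delta$ about $c$. By (F1), (2) and (3),

$$F(x')-F(x)\ge sa-s(a+W)\|u_A\|,$$

where $u_A$ is the restriction of $u$ to $A$. Each coordinate lies in $A$ with probability $p$, so $\mathbb E\|u_A\|\le\sqrt p$. Take expectations, divide by $s$, and let $s\to0$. This gives

$$\langle\nabla\Phi(w),u\rangle\ge a-\sqrt p\,(a+W).$$

Combine this with (a), using $\sqrt p+p\le\mu$. ∎

### Proof of Theorem 1

Let $a_k,g_k^*,u_k$ be the quantities above for $c=c_k$. They are determined at the start of stage $k$. Write $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$, and define

$$\alpha=\Big\|\frac1K\sum_ka_k\Big\|_{L^2},\qquad Y=\frac1K\sum_k\|\bar v_k\|,\qquad \nu^2=\frac1K\sum_k\mathbb E(\mu a_k+U)^2.$$

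The iterates are bounded, so $\alpha<\infty$. Since $\sum_ka_k^2\le(\sum_ka_k)^2$,

$$\nu\le\mu\sqrt K\,\alpha+U\le\alpha/16+U. \tag{5}$$

Within a stage, $\mathbb E_i$ denotes expectation given everything that precedes the draw of $s_i$.

**Step 1: regret.** Let $V_k=\sum_i\|v_i\|^2$ in stage $k$, and let $\|h\|\le D$. Projection is nonexpansive, so

$$\langle v_i,h_i-h\rangle\le\frac{\|h_i-h\|^2-\|h_{i+1}-h\|^2}{2\eta_i}+\frac{\eta_i}2\|v_i\|^2.$$

Initial steps with $v_i=0$ contribute nothing and may be omitted. The $\eta_i$ are nonincreasing, so the first terms sum to at most $2D^2/\eta_J=\sqrt2D\sqrt{V_k}$. The second terms also sum to at most $\sqrt2D\sqrt{V_k}$, because

$$\sum_i\frac{\|v_i\|^2}{(\sum_{j\le i}\|v_j\|^2)^{1/2}}\le2\sqrt{V_k}.$$

Choosing $h$ of length $D$ opposite to $\bar v_k$ gives

$$\sum_i\langle v_i,h_i\rangle\le3D\sqrt{V_k}-DJ\|\bar v_k\|. \tag{6}$$

**Step 2: the stage averages are small.** Since $s_i$ is uniform on $[0,1]$, Lemma 3(a) yields

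$$\Phi(\theta+h_i)-\Phi(\theta)=\mathbb E_i\langle\nabla\Phi(w_i),h_i\rangle\le\mathbb E_i\langle v_i,h_i\rangle+D\big(B+\mu(a_k+W)\big).$$

Let $Z$ be the sum, over all stages and steps, of the martingale differences $\langle\mathbb E_iv_i-v_i,h_i\rangle$. Lemma 3(b) gives $\|Z\|_{L^2}\le D\nu\sqrt{JK}$.

Sum the last display over all steps, apply (6) and Lemma 2, and divide by $DJK=K\delta/4$:

$$Y\le\frac{12\Delta}{K\delta}+\frac{3}{K\sqrt J}\sum_k\sqrt{\frac{V_k}J}+B+\mu\Big(\frac1K\sum_ka_k+W\Big)+\frac{|Z|}{DJK}.$$

We have $\sqrt{V_k/J}\le a_k+\big(\frac1J\sum_i\|v_i-g_k^*\|^2\big)^{1/2}$. By Lemma 3(b) and Jensen's inequality, the average of this over $k$ has $L^2$ norm at most $\alpha+\nu$. Therefore

$$\|Y\|_{L^2}\le\frac{12\Delta}{K\delta}+\frac{3\alpha+4\nu}{\sqrt J}+B+\mu(\alpha+W). \tag{7}$$

**Step 3: a small stage average certifies stationarity.** Put $Q_k=\frac1J\sum_i(v_i-\mathbb E_iv_i)$. Orthogonality of martingale differences and Lemma 3(b) give $\frac1K\sum_k\mathbb E\|Q_k\|^2\le\nu^2/J$. Averaging Lemma 3(c) over stage $k$ gives

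$$(1-\mu)a_k\le\|\bar v_k\|+\|Q_k\|+B+\mu W. \tag{8}$$

Average (8) over $k$, take $L^2$ norms, and insert (7):

$$\alpha\le2\mu\alpha+\frac{3\alpha+5\nu}{\sqrt J}+\frac{12\Delta}{K\delta}+2B+2\mu W.$$

By (5) and $J\ge100$, the total coefficient of $\alpha$ on the right is at most $\frac18+\frac1{10}(3+\frac5{16})<\frac12$. Also $\mu W\le\Delta/(8K\delta)$. Writing

$$\Gamma=\frac{\Delta}{K\delta}+B+\frac{\omega(\delta)+\sigma_0}{\sqrt J},$$

we conclude that $\alpha=\mathcal O(\Gamma)$. Then (5) gives $\nu/\sqrt J=\mathcal O(\Gamma)$, and (7) gives $\|Y\|_{L^2}=\mathcal O(\Gamma)$.

**Step 4: the output.** At least $K/2$ stages have $\|\bar v_k\|\ge\|\bar v_{\hat k}\|$, so $\|\bar v_{\hat k}\|\le2Y$. Given the run, each stage is selected with probability at most $2/K$, so $\mathbb E\|Q_{\hat k}\|^2\le2\nu^2/J$. Inequality (8) at $k=\hat k$ now gives $\|a_{\hat k}\|_{L^2}=\mathcal O(\Gamma)$. ∎

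### Proof of Theorem 2

Write $\mathcal E=\mathcal E_\delta$. We may assume $\mathcal E>0$.

**Choice of scales.** Put $R_1=2\Delta/\mathcal E$ and $\ell_n=\rho_nR_1$. The definition of $\mathcal E$ gives $B_\delta(R_1)\ge\mathcal E/2$. Let

$$\mathcal W=\{n:\ \ell_n>\delta,\ \omega(\ell_n)\ge\mathcal E/4\}.$$

Then $\frac1N\sum_{n\in\mathcal W}\omega(\ell_n)\ge\mathcal E/4$, so $\mathcal W$ is nonempty. Put $\ell=\min_{n\in\mathcal W}\ell_n$ and $\varepsilon=\mathcal E/66$. Note that $\ell>\delta$ and $\varepsilon\le\frac4{66}\omega(\ell)$.

Choose $\kappa\le4/66$ so that the numbers $\lambda_n=\kappa\,\omega(\ell_n)$ satisfy $\frac1N\sum_{n\in\mathcal W}\lambda_n=\varepsilon$.

**The two instances.** Let $x_0=\frac{25R_1}{\sqrt d}(1,\dots,1)$. Every vector with at most $d_n$ nonzero entries is at distance at least $25\ell_n$ from $x_0$. Define

$$\chi(y)=\begin{cases}\frac14-\frac12\|y\|^2,&\|y\|\le\frac12,\\[2pt] \frac12(1-\|y\|)_+^2,&\|y\|\ge\frac12.\end{cases}$$

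Then $0\le\chi\le\frac14$, $\|\nabla\chi\|\le\frac12$, and $\nabla\chi$ is 1-Lipschitz. Fix a unit vector $e$. For $n\in\mathcal W$, set

$$\psi_n(x)=32\lambda_n\ell_n\,\chi\Big(\frac{x-x_0}{16\ell_n}-\frac e2\Big),$$

and set $\psi_n=0$ for the other clients. For $n\in\mathcal W$, this function has the following properties:

- it vanishes outside the ball of radius $24\ell_n$ about $x_0$;
- it takes values in $[0,8\lambda_n\ell_n]$;
- its gradient has norm at most $\lambda_n$ and is $\lambda_n/(8\ell_n)$-Lipschitz;
- $\nabla\psi_n(x_0)=\lambda_ne$.

Let $H\ge0$ be the Huber function with $H(x_0)=0$ and $\nabla H(x)=\varepsilon\,\Pi_1\big((x-x_0)/(8\ell)\big)$. The two instances are

$$F^n_\pm=H\pm\psi_n,\qquad F_\pm=H\pm\bar\psi,\qquad \bar\psi=\frac1N\sum_n\psi_n.$$

**They satisfy the assumptions.** Concavity and monotonicity give $\omega(t)\min\{1,s/t\}\le\omega(s)$ for all $s\ge0$ and $t>0$. Over distance $s$, the gradient of $\psi_n$ therefore changes by at most

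$$2\lambda_n\min\{1,s/\ell_n\}\le\tfrac8{66}\,\omega(s).$$

Likewise, the gradient of $H$ changes by at most $2\varepsilon\min\{1,s/\ell\}\le\frac8{66}\omega(s)$. So Assumption 2 holds. If $\omega\equiv2G$, all client gradients have norm at most $\frac{16}{66}G\le G$.

Since $\bar\psi(0)=0$ and $\ell_n\le R_1$,

$$F_\pm(0)-\inf F_\pm\le H(0)+\sup\bar\psi\le25\varepsilon R_1+8\varepsilon R_1=\Delta.$$

**No point is nearly stationary for both.** The field $\nabla\bar\psi$ equals $\varepsilon e$ at $x_0$ and is $\varepsilon/(8\ell)$-Lipschitz. For any $\theta$, put $q=\|\theta-x_0\|/(8\ell)$. Then

$$\|\nabla H(\theta)\|=\varepsilon\min\{1,q\},\qquad \|\nabla\bar\psi(\theta)\|\ge\varepsilon(1-q).$$

The triangle inequality gives

$$\|\nabla F_+(\theta)\|+\|\nabla F_-(\theta)\|\ge2\max\{\|\nabla H(\theta)\|,\|\nabla\bar\psi(\theta)\|\}\ge\varepsilon.$$

Each $F_\pm$ is $\varepsilon/(4\ell)$-smooth and $\delta<\ell$. Passing to $\|\cdot\|_\delta$ therefore loses at most $\varepsilon/4$ in each term, and

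$$\|\nabla F_+(\theta)\|_\delta+\|\nabla F_-(\theta)\|_\delta\ge\varepsilon/2\quad\text{for every }\theta.$$

**They cannot be distinguished.** Each $\psi_n$ vanishes near every point that client $n$ may query. The output $\hat\theta$ thus has the same law on both instances. On one of them, $\mathbb E\|\nabla F(\hat\theta)\|_\delta\ge\varepsilon/4=\mathcal E/264$. ∎

### Proof of Corollary 1

Since $\mathcal E_\delta\le\varepsilon$, some $R_0$ satisfies $\Delta/R_0+B_\delta(R_0)\le2\varepsilon$. Then $R_0\ge\Delta/(2\varepsilon)$. As $B_\delta$ is nondecreasing, $B_\delta(\Delta/(2\varepsilon))\le2\varepsilon$.

Put $K=\lfloor\Delta/(64\delta\varepsilon)\rfloor$. If $K=0$, output $\theta^0$, for which (2) gives $\|\nabla F(\theta^0)\|_\delta\le\Delta/\delta<64\varepsilon$. Otherwise $32K\delta\le\Delta/(2\varepsilon)$ and $\Delta/(K\delta)\le128\varepsilon$. Apply Theorem 1 with

$$J=100+\big\lceil(\omega(\delta)+\sigma_0)^2/\varepsilon^2\big\rceil.$$

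Theorem 2 gives the matching lower bound. The Lipschitz formula follows by taking $\omega\equiv2G$ and substituting $\rho=\delta/R$. ∎

### Proof of Corollary 2

Set

$$\varepsilon^2=L\Delta\bar\rho+300\Big(\frac{L\Delta P}T+\sigma_0\sqrt{\frac{L\Delta P}T}\Big).$$

If $\varepsilon^2>L\Delta$, output $\theta^0$, since $\|\nabla F(\theta^0)\|^2\le2L\Delta$. Otherwise run FedSEB with

$$\delta=\varepsilon/L,\qquad K=\lceil L\Delta/\varepsilon^2\rceil,\qquad J=100+\lceil\sigma_0^2/\varepsilon^2\rceil.$$

Then $\delta\omega(\delta)=\varepsilon^2/L\le\Delta$, and

$$KJ\le\frac{2L\Delta}{\varepsilon^2}\Big(101+\frac{\sigma_0^2}{\varepsilon^2}\Big)\le\frac TP.$$

Moreover $\Delta/(K\delta)\le\varepsilon$ and $(\omega(\delta)+\sigma_0)/\sqrt J\le2\varepsilon$. Since $K\delta\le2\Delta/\varepsilon$,

$$B_\delta(R)\le L\bar\rho R\le32L\bar\rho\|\theta^0\|+64\varepsilon.$$

Theorem 1 and $\|\nabla F(\hat\theta)\|\le\|\nabla F(\hat\theta)\|_\delta+\varepsilon$ prove the upper bound. For the lower bound, apply Theorem 2 with $\delta=0$, where $\mathcal E_0=2\sqrt{L\Delta\bar\rho}$, and then Jensen's inequality. ∎

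### Length of a Sweep under Uniform Sampling

Let $\pi=S/N$. The number of rounds $T_n$ until client $n$ has been sampled $m$ times is a sum of $m$ independent geometric variables with parameter $\pi$. Take $\gamma=-\ln(1-\pi/2)\ge\pi/2$. Each of these variables has moment generating function equal to $2$ at $\gamma$. Hence

$$\mathbb E\max_nT_n\le\frac1\gamma\ln\sum_n\mathbb Ee^{\gamma T_n}=\frac{\ln N+m\ln2}{\gamma}\le\frac{2N}{S}(m+\ln N).$$

The sampling changes only the duration of a sweep and not the law of its output, so Theorem 1 and Corollary 1 apply unchanged. ∎
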